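\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\operatorname{TV}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Variance-mean mixtures with an unknown mean curve: identifiability and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study normal variance-mean mixtures $X=m(\xi)+\sqrt{\xi}\,Z$ in which the mean curve $m$, usually taken to be linear, is an unknown continuous function. We prove that the distribution of $X$ alone determines both the law of $\xi$ and the function $m$ on its support. We then find the optimal stability of this inversion and, as an application, the minimax rates of estimation from $n$ observations. If the curve has local H\"older smoothness $\gamma>1/2$ and the mixing density has smoothness $\beta$, the rates are $(\ln n)^{-\gamma}$ for the curve and $(\ln n)^{-\min\{\beta,\,2\gamma\beta/(\beta+1)\}}$ for the density. Thus the density can be estimated as fast as for a known curve exactly when $\gamma\geq(\beta+1)/2$.
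\\[0.2cm]\emph{Keywords:} variance-mean mixtures, identifiability, Laplace transform, heat potentials, minimax rates.
\end{abstract}

\section{Introduction}

Let $G$ be a probability measure on $\R_+$ and let $m$ be a real function on $\R_+$. If $\xi$ has law $G$ and $Z$ is an independent standard normal variable, then
\begin{equation}\label{model}
X=m(\xi)+\sqrt{\xi}\,Z
\end{equation}
has the characteristic function
\begin{equation}\label{Phi}
\Phi(u)=\int e^{\ii u m(s)-u^2s/2}\,G(ds),\qquad u\in\R .
\end{equation}
For $m(s)=\mu s$ this is the normal variance-mean mixture of \cite{BKS}, and $\Phi$ is the Laplace transform of $G$ along the parabola $u^2/2-\ii\mu u$. Belomestny, Mai and Schoenmakers \cite{BMS} extended the Post-Widder formula to such curves. For known $\mu$ they obtained an estimator of the density $p$ of $G$ whose error bound is at best $1/\ln n$. Estimators based on the Mellin transform were studied in \cite{BS} and, for unknown $\mu$, in \cite{BP}.

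These methods depend on the linearity of $m$. In applications, however, the shape of $m$ may be the main question; the relation between expected return and variance in finance is an example \cite{ELR,LP}. For a general $m$, (\ref{Phi}) is no longer a Laplace transform of $G$, and two unknown functions must be extracted from one univariate distribution. Unrestricted location-scale mixtures of normal laws are not even identifiable \cite{Teicher}.

We show that no parametric form of $m$ is needed. The law of $X$ determines the pair $(m,G)$ among all continuous curves and all mixing laws. If $m$ and $p$ have H\"older smoothness $\gamma>1/2$ and $\beta>0$ near a point $x$ with $p(x)>0$, the minimax rates are
\[
\begin{array}{c|c|c}
m(x) & G([0,x]) & p(x)\\ \hline
\rule{0pt}{16pt}(\ln n)^{-\gamma} & (\ln n)^{-\min\{\beta+1,\,2\gamma\}} & (\ln n)^{-\min\{\beta,\,2\gamma\beta/(\beta+1)\}}
\end{array}
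\]
and no moment or support condition is required. The exponent $2\gamma$ has a simple source. An oscillation of $m$ at a frequency well above $\ln n$ cannot be resolved, and it appears in the data as extra variance of the order of its squared amplitude. A related effect of the mean on variance estimation is known in regression \cite{WBCL}. The rates for $\gamma\leq1/2$ are not determined here.

The closest earlier uniqueness theorem is that of Bruni and Koch \cite{BK}. They treat smooth unknown mean and variance functions on a compact set, and they also prove continuity of the inverse map. Nguyen and Nguyen \cite{NN} study the null space of the Gaussian mixing operator, including for curved supports, by means of heat potentials and space-time Brownian motion. Our uniqueness proof uses the same two tools, together with the positivity of the mixing measures (see Remark~\ref{rem:sign}). For a known smooth curve, uniqueness in a Fredholm equation analogous to (\ref{Phi}) is considered in \cite{CFH}. To our knowledge, neither uniqueness for a merely continuous unknown curve nor minimax rates for this model have been established before.

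Section~\ref{sec:inv} contains the uniqueness and stability theorems, and Section~\ref{sec:stat} their statistical consequences. All proofs are in Sections~\ref{sec:proofs} to \ref{sec:adapt}.

\section{Inversion along an unknown curve}\label{sec:inv}

We first state the uniqueness theorem. We then introduce the kernels that take the place of the Post-Widder kernel, and use them to quantify the inversion. For $\theta=(m,G)$ we write $\Phi_\theta$ for (\ref{Phi}) and $\PP_\theta$ for the law of (\ref{model}). We put $G(s):=G([0,s])$ and denote the $N(0,v)$ density by $\varphi_v$.

\subsection{Uniqueness}

\begin{thm}\label{thm:unique}
Let $m_1,m_2$ be continuous on $(0,\infty)$ and bounded near $0$. Let $G_1,G_2$ be finite positive measures on $(0,\infty)$. If $\Phi_{(m_1,G_1)}=\Phi_{(m_2,G_2)}$, then $G_1=G_2$, and $m_1=m_2$ on the support of this measure.
\end{thm}

The measures may be singular and may have arbitrary tails, and the curves may grow arbitrarily at infinity. Neither assumption on the curves can be omitted.

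\begin{prop}\label{prop:counter}
There are a function $m$, continuous on $(0,\infty)$, and a discrete probability measure $G$ on $(0,1)$ with $\PP_{(m,G)}=N(0,1)$. After adding $1$ to all variances, this gives a nondegenerate representation of $N(0,2)$ by a curve that vanishes on $(0,1]$ and is discontinuous only at $1$.
\end{prop}

\begin{rem}\label{rem:sign}
Theorem~\ref{thm:unique} is false for signed measures. By the mean value formula for the heat equation \cite{Fulks}, $N(0,2)$ is a mixture of the laws $N(x,s)$ over a level set $\{\varphi_{2-s}(x)=1\}$, and this set is the union of two continuous graphs. Hence the mixing operator need not be injective on signed measures carried by the two curves.
\end{rem}

\subsection{Localizing kernels}

Fix an interval $I=[a,b]\subset(0,\infty)$, a compact interval $J\subset(a,b)$, and numbers $\beta>0$, $\gamma>1/2$, $L\geq1$. Let $\|\cdot\|_J$ be the supremum norm on $J$. The norm of $C^\alpha(I)$ is the largest supremum norm of the derivatives up to order $k=\lceil\alpha\rceil-1$, plus the H\"older seminorm of order $\alpha-k$ of the $k$th derivative.

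\begin{defi}
The class $\Theta=\Theta(\beta,\gamma,L)$ consists of the pairs $(m,G)$, with $G$ a probability measure on $[0,\infty)$, such that
\begin{equation}\label{global}
|m(0)|\leq L,\qquad |m(s)-m(t)|\leq L|s-t|^{1/2}\quad\text{for }s,t\geq0,\ |s-t|\leq1,
\end{equation}
the restriction of $G$ to $I$ has a density $p$, and
\[
\|m\|_{C^\gamma(I)}\leq L,\qquad \|p\|_{C^\beta(I)}\leq L,\qquad p\geq1/L\ \text{ on }I .
\]
\end{defi}

Nothing is assumed about $G$ outside $I$. Errors in the transform are measured by
\[
\|\Phi\|^2:=\frac1\pi\int_\R\frac{|\Phi(u)|^2}{1+u^2}\,du,\qquad d(\theta_1,\theta_2):=\|\Phi_{\theta_1}-\Phi_{\theta_2}\| .
\]
The letters $c,C$ denote positive constants depending only on the fixed parameters.

Our kernels are solutions of the heat equation $\partial_\sigma H=\frac12\partial_y^2H$ with Cauchy data $H=f$, $\partial_yH=g$ on the line $y=0$. They are given by a classical series \cite{Widder}.

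\begin{defi}
Let $0<\tau\leq1$ and $\eta:=\tau^{1/3}$. For an entire function $h$ put
\[
\|h\|_\tau:=\sup_{\zeta\in\mathbb{C}}|h(\zeta)|\exp\bigl(-|\Im\zeta|+\eta\Re\zeta+|\zeta|^{3/4}\bigr).
\]
A pair $(f,g)$ of entire functions is admissible if $f(+\infty)=0$ and its size $A:=\|f'\|_\tau+\|g\|_\tau$ is finite. Its kernel is
\begin{equation}\label{H}
H(y,\sigma):=\sum_{k\geq0}2^k\Bigl(f^{(k)}(\sigma)\frac{y^{2k}}{(2k)!}+g^{(k)}(\sigma)\frac{y^{2k+1}}{(2k+1)!}\Bigr).
\end{equation}
\end{defi}

Data of accuracy $\eps$ determine the integrals of these kernels down to a bandwidth of order $1/\ln(1/\eps)$.

\begin{prop}\label{prop:data}
Let $\theta_j=(m_j,G_j)\in\Theta$, $j=1,2$, satisfy $d(\theta_1,\theta_2)\leq\eps\leq1/2$, and put $\lambda:=\ln(1/\eps)$. Let $s_0\in J$, let $H$ be the kernel of an admissible pair of size $A$, and set
\[
\Lambda_j:=\int_{[0,b]}H\Bigl(\frac{m_j(s)-m_1(s_0)}{\sqrt\tau},\frac{s-s_0}{\tau}\Bigr)G_j(ds).
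\]
There is a constant $C_0$ such that
\[
|\Lambda_1-\Lambda_2|\leq CA\exp(-c\tau^{-2/3})\qquad\text{for }C_0/\lambda\leq\tau\leq1 .
\]
\end{prop}

The Cauchy data can also be prescribed, to any order, on a slightly bent line. We use a window of Ingham's type \cite{Ingham},
\begin{equation}\label{K}
K(\sigma):=\prod_{j\geq1}\Bigl(\frac{\sin\delta_j\sigma}{\delta_j\sigma}\Bigr)^2,\qquad W(\sigma):=K(\sigma)e^{-\eta\sigma},
\end{equation}
where $\delta_j$ is proportional to $j^{-5/4}$ and $\sum_j\delta_j=1/2$.

\begin{prop}\label{prop:bend}
Let $N\in\mathbb{N}$, and let $P,Q,R$ be real polynomials whose degrees and coefficients are at most $N$ in absolute value. Put
\[
f_0(\sigma):=\int_\sigma^\infty W(t)R(t)\,dt,\qquad g_0:=WQ .
\]
There is an admissible pair of size at most $C_N$ whose kernel satisfies
\begin{equation}\label{bend}
\bigl|H(\sqrt\tau P(\sigma)+r,\sigma)-f_0(\sigma)-g_0(\sigma)r\bigr|\leq C_N(\tau^N+r^2)\,e^{-|\sigma|^{3/4}/2}
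\end{equation}
for all real $\sigma,r$ with $|\sigma|\leq b/\tau$ and $\sqrt\tau|P(\sigma)|+|r|\leq N(1+|\sigma|^{1/2})$.
\end{prop}

\subsection{Stability analysis}

From now on let
\[
\rho:=\min\{\beta+1,\,2\gamma\}.
\]
Theorem~\ref{thm:unique} forces two curves with similar data to be close. Once they are close, Propositions~\ref{prop:data} and \ref{prop:bend} give the following bounds.

\begin{thm}\label{thm:stab}
Let $\theta_1,\theta_2\in\Theta$ satisfy $d(\theta_1,\theta_2)\leq\eps\leq1/2$, and put $\lambda:=\ln(1/\eps)$. Then
\begin{gather*}
\|m_1-m_2\|_J\leq C\lambda^{-\gamma},\qquad \|G_1-G_2\|_J\leq C\lambda^{-\rho},\\
\|p_1-p_2\|_J\leq C\lambda^{-\rho\beta/(\beta+1)} .
\end{gather*}
If $m_1=m_2$, the last two bounds hold with $\beta+1$ in place of $\rho$.
\end{thm}

Since $d(\theta_1,\theta_2)\leq2\TV(\PP_{\theta_1},\PP_{\theta_2})$, where $\TV$ is the total variation distance, the next result shows that all these exponents are optimal.

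\begin{prop}\label{prop:lower}
Fix $x\in(a,b)$. There are a constant $L_0$ and a law $G_0$ with a smooth positive density $p_0$ such that, for all large $\Omega$, the class $\Theta(\beta,\gamma,L_0)$ contains pairs
\[
\theta_0=(0,G_0),\quad\theta_1=(0,G_1),\quad\theta_2=(m_2,G_0),\quad\theta_3=(0,G_3)
\]
with the following properties.
\begin{itemize}
\item[(i)] $\TV(\PP_{\theta_0},\PP_{\theta_3})\leq Ce^{-\Omega/4}$, while
\[
|G_3(x)-G_0(x)|\geq c\,\Omega^{-\beta-1},\qquad|p_3(x)-p_0(x)|\geq c\,\Omega^{-\beta}.
\]
\item[(ii)] $\TV(\PP_{\theta_1},\PP_{\theta_2})\leq Ce^{-\Omega/4}$, while
\[
|m_2(x)|\geq c\,\Omega^{-\gamma},\qquad|G_1(x)-G_0(x)|\geq c\,\Omega^{-2\gamma}.
\]
If $2\gamma<\beta+1$, then also $|p_1(x)-p_0(x)|\geq c\,\Omega^{-2\gamma\beta/(\beta+1)}$.
\end{itemize}
\end{prop}

\section{Application to nonparametric inference}\label{sec:stat}

Let $X_1,\dots,X_n$ be independent copies of (\ref{model}), with $\theta=(m,G)\in\Theta$ unknown. We construct a joint estimator of $m$ and $G$, state its optimality, and illustrate the rates.

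\subsection{Estimating the curve and the mixing law}

Put $\Phi_n(u):=n^{-1}\sum_{k=1}^ne^{\ii uX_k}$. We use the minimum distance principle, which is classical for mixtures \cite{DK}. Fix a $d$-dense sequence in $\Theta$, and let $\hat\theta=(\hat m,\hat G)$ be its first element with
\begin{equation}\label{est}
\|\Phi_{\hat\theta}-\Phi_n\|\leq\inf_{\theta'\in\Theta}\|\Phi_{\theta'}-\Phi_n\|+n^{-1/2}.
\end{equation}
Let $\hat p$ be the density of $\hat G$ on $I$. The problem (\ref{est}) is not convex in $m$, and we make no claim about its computational cost.

\subsection{Optimal rates of convergence}

\begin{thm}\label{thm:rates}
\begin{itemize}
\item[(i)] For all $n\geq2$ and $\theta\in\Theta$,
\begin{align*}
\bigl(\E_\theta\|\hat m-m\|_J^2\bigr)^{1/2}&\leq C(\ln n)^{-\gamma},\\
\bigl(\E_\theta\|\hat G-G\|_J^2\bigr)^{1/2}&\leq C(\ln n)^{-\rho},\\
\bigl(\E_\theta\|\hat p-p\|_J^2\bigr)^{1/2}&\leq C(\ln n)^{-\rho\beta/(\beta+1)}.
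\end{align*}
If $m$ is known and the construction is restricted to pairs with this curve, then $\rho$ may be replaced by $\beta+1$.
\item[(ii)] Let $x\in(a,b)$ and $L\geq L_0$. For all large $n$ and every estimator $T_n$,
\begin{align*}
\sup_{\theta\in\Theta}\E_\theta|T_n-m(x)|&\geq c(\ln n)^{-\gamma},\\
\sup_{\theta\in\Theta}\E_\theta|T_n-G(x)|&\geq c(\ln n)^{-\rho},\\
\sup_{\theta\in\Theta}\E_\theta|T_n-p(x)|&\geq c(\ln n)^{-\rho\beta/(\beta+1)}.
\end{align*}
\end{itemize}
\end{thm}

If the smoothness indices are unknown, the optimal rates remain attainable for $m$ and $G$, but in general not for $p$.

\begin{thm}\label{thm:adapt}
\begin{itemize}
\item[(i)] For any finite family of classes $\Theta(\beta_i,\gamma_i,L)$ there are estimators of $m$ and $G$ that attain the rates of Theorem~\ref{thm:rates} on all these classes simultaneously.
\item[(ii)] Let $1<2\gamma<\beta'+1\leq2\gamma'$, $\beta'<\beta$ and $x\in(a,b)$. For $L$ and $n$ large, every estimator $T_n$ satisfies
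\[
\sup_{\theta\in\Theta(\beta,\gamma,L)\cup\Theta(\beta',\gamma',L)}\E_\theta|T_n-p(x)|\geq c(\ln n)^{-2\gamma\beta'/(\beta'+1)} .
\]
This is of larger order than the minimax risk of either class.
\end{itemize}
\end{thm}

\subsection{Examples}

Suppose that $m$ is Lipschitz on $I$, which allows kinks at unknown positions, and that $\beta=2$. The optimal rates for $m$, $G$ and $p$ are then $(\ln n)^{-1}$, $(\ln n)^{-2}$ and $(\ln n)^{-4/3}$. If the curve is revealed, the last two improve to $(\ln n)^{-3}$ and $(\ln n)^{-2}$. For $\gamma\geq3/2$, revealing the curve does not change them.

The test case of \cite{BMS} is $m(s)=\mu s$, $p(s)=e^{-s}$, and the bound obtained there for known $\mu$ is $\ln\ln n/\ln n$. For all $\beta$ and $\gamma$, this pair lies in $\Theta(\beta,\gamma,L)$ with a suitable $L$. Hence (\ref{est}) can recover both functions at any prescribed negative power of $\ln n$ without using linearity. When both the linearity of $m$ and the exponential decay of the Mellin transform of $p$ are assumed, polynomial rates are available \cite{BS,BP}.

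\section{Proofs}\label{sec:proofs}

This section proves the statements of Section~\ref{sec:inv} in their order of appearance.

\subsection{Proof of Theorem~\ref{thm:unique}}

Let $\Gamma_j:=\{(m_j(s),s):s>0\}$, and define the heat potentials
\[
U_j(x,s):=\int_{(s,\infty)}\varphi_{v-s}(x-m_j(v))\,G_j(dv),\qquad U:=U_1-U_2 .
\]
For $s>0$ and off $\Gamma_j$, the function $U_j$ is finite and smooth and solves $\partial_sU_j+\frac12\partial_x^2U_j=0$. In particular it is analytic in $x$ there. By assumption, $U(\cdot,0)=0$ almost everywhere.

Let $(B_t)_{t\geq s}$ be a Brownian motion with $B_s=x$, and let $\PP^{y,v}$ be the law of its bridge to the point $y$ at time $v$. Let $T$ be a bounded stopping time. On $\mathcal F_T\cap\{T<v\}$ the bridge has density $\varphi_{v-T}(B_T-y)/\varphi_{v-s}(x-y)$ with respect to $B$. Integration against $G_j$ gives
\begin{equation}\label{hunt}
\begin{split}
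U_j(x,s)={}&\E\,U_j(B_T,T)\\
&+\int_{(s,\infty)}\varphi_{v-s}(x-m_j(v))\,\PP^{m_j(v),v}(T\geq v)\,G_j(dv).
\end{split}
\end{equation}
We call the last integral the source term. It is nonnegative. We shall use two known facts.
\begin{itemize}
\item[(a)] An excessive function of a standard Markov process is almost surely right continuous along its paths \cite[Theorem II.2.12]{BG}. By (\ref{hunt}) with deterministic $T$, this applies to $U_j$ and the process $(B_t,t)$.
\item[(b)] A bounded smooth solution of $\partial_sU+\frac12\partial_x^2U=0$ on $[M,\infty)\times[0,S]$ that vanishes for $s=0$ vanishes identically. No condition at $x=M$ is required \cite{ESS}.
\end{itemize}

\emph{Step 1: $U$ vanishes outside the region between the graphs.}
Given $S>0$, choose $M$ with $|m_j|\leq M-1$ on $(0,S+1]$. Every point of $\Gamma_1\cup\Gamma_2$ has distance at least one from $[M,\infty)\times[0,S]$, so (b) applies on this set. The same holds on the left. By analyticity in $x$,
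\begin{equation}\label{outside}
U(x,s)=0\quad\text{if }x>\max_jm_j(s)\text{ or }x<\min_jm_j(s).
\end{equation}
In particular $U(\cdot,s)=0$ a.e.\ whenever $m_1(s)=m_2(s)$.

Let $(s_-,s_+)$ be a component of $\{m_1\neq m_2\}$, and assume that $m_1<m_2$ on it. Put
\[
D:=\{(x,s):s_-<s<s_+,\ m_1(s)<x<m_2(s)\},\qquad D_+:=D\cap\{U>0\}.
\]
We show that $U=0$ on $D$. Reflecting $x$ and interchanging the two indices preserves this configuration and reverses the sign of $U$. Hence each statement below has a mirror image for $-U$.

\emph{Step 2: forbidden paths.}
We claim that there is no continuous path $\ell$ on an interval $[s,v]\subset(s_-,s_+)$, $s<v$, such that
\begin{equation}\label{forbid}
\begin{gathered}
(\ell(t),t)\in D_+\ \text{ for }s\leq t<v,\qquad\ell(v)<m_2(v),\\
U(\cdot,v)\geq0\ \text{ a.e.\ on }(-\infty,\ell(v)).
\end{gathered}
\end{equation}
Suppose there is one. Start $B$ at time $s$ from a point $x<m_1(s)$, and let $T$ be the minimum of $v$ and the first time at which $B_t=\ell(t)$. Since $\ell<m_2$ on $[s,v]$, every bridge ending on $\Gamma_2$ is stopped strictly before its endpoint. So the source term for $j=2$ is zero, and (\ref{hunt}) and (\ref{outside}) give
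\[
0=U(x,s)\geq\E\,U(B_T,T).
\]
But $U(B_T,T)\geq0$ a.s.\ on $\{T=v\}$, and $U(B_T,T)>0$ on the event $\{T<v\}$, which has positive probability. This contradiction proves the claim.

\emph{Step 3: a maximum principle.}
Let $(x,s)\in D_+$ and $s<s'<s_+$. Start $B$ at $(x,s)$, and let $T$ be the minimum of $s'$ and the exit time of $(B_t,t)$ from $D_+$. By (\ref{outside}), a bridge to $(m_1(v),v)$ with $T\geq v$ would satisfy (\ref{forbid}). So now the source term for $j=1$ is zero, and
\[
U(x,s)\leq\E\,U(B_T,T).
\]
Both variables $U_j(B_T,T)$ are integrable by (\ref{hunt}).

We check that $U(B_T,T)=0$ a.s.\ on $\{T<s'\}$. If the exit point lies in $D$, this follows from continuity. Otherwise $T$ is the first hitting time of one of the graphs, say $\Gamma_2$. For rational $t',t''$ with $s<t'<t''$, the variable $\max_{[t',t'']}(B-m_2)$ is the sum of $B_{t'}$ and an independent variable, so it is a.s.\ nonzero. Consequently $B_t>m_2(t)$ along a sequence $t\downarrow T$. Now (\ref{outside}) and (a) give $U(B_T,T)=0$. The graph $\Gamma_1$ is treated in the same way. We conclude that
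\begin{equation}\label{maxp}
U(x,s)\leq\E\,U^+(B_{s'},s')\leq\frac{\|U^+(\cdot,s')\|_{L^1}}{\sqrt{2\pi(s'-s)}} .
\end{equation}

\emph{Step 4: the endpoint $s_+$.}
Let $s'\uparrow s_+$. If $s_+=\infty$, then $\|U(\cdot,s')\|_{L^1}\leq(G_1+G_2)((s',\infty))\to0$. If $s_+<\infty$, then $m_1(s_+)=m_2(s_+)$ and $U(\cdot,s_+)=0$ a.e. By the semigroup property, the contributions of $v>s_+$ to $U(\cdot,s')$ cancel. Hence
\[
U(\cdot,s')=\bigl(G_1(\{s_+\})-G_2(\{s_+\})\bigr)\,\varphi_{s_+-s'}(\cdot-m_1(s_+))
\]
up to a term of $L^1$ norm at most $(G_1+G_2)((s',s_+))\to0$.

In both cases one of the norms $\|U^\pm(\cdot,s')\|_{L^1}$ tends to zero. By symmetry we may assume it is that of $U^-$. The mirror image of (\ref{maxp}) then gives $U\geq0$ on $D$. If $D_+$ were nonempty, a short constant path in it would satisfy (\ref{forbid}). Therefore $U=0$ on $D$.

\emph{Step 5: conclusion.}
We have shown that $U(\cdot,s)=0$ a.e.\ for every $s>0$. Taking Fourier transforms, we see that for each $u\in\R$ the measures $e^{\ii um_j(v)-u^2v/2}G_j(dv)$, $j=1,2$, agree on all intervals $(s,\infty)$ and hence coincide. The choice $u=0$ gives $G_1=G_2$. Rational $u$ then give $m_1=m_2$ a.e.\ with respect to $G_1$, and continuity extends this to the support. \qed

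\subsection{Proof of Proposition~\ref{prop:counter}}

Suppose that $r>0$ is obtained from $\varphi_1$ by subtracting finitely many positive multiples of normal densities with distinct variances below one. We start with $r=\varphi_1$. The ratio $r/\varphi_1$ tends to one at infinity, so it is bounded away from zero. Choose a continuous compactly supported $\psi$ with $0\leq\psi\leq r/2$ and $\int\psi\geq\frac13\int r$.

In the norm $\sup|f|/\varphi_1$ we have $\psi*\varphi_v\to\psi$ as $v\to0$, and $\varphi_v(\cdot-y)$ depends continuously on $(y,v)\in\R\times(0,1)$. Approximate $\psi*\varphi_v$ by a Riemann sum and perturb the variances slightly. This gives a finite positive combination of normal densities that has mass $\int\psi$ and is strictly smaller than $r$. Its variances can be taken distinct and smaller than half of any variance used before.

Subtract this combination from $r$ and repeat. The remaining mass tends to zero geometrically. Hence $N(0,1)=\sum_kc_kN(y_k,v_k)$, where $c_k>0$ and the $v_k$ are distinct and accumulate only at $0$. Take $G=\sum_kc_k\delta_{v_k}$, and let $m$ be piecewise linear with $m(v_k)=y_k$. \qed

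\subsection{Proof of Proposition~\ref{prop:data}}

By (\ref{global}), $|m_j|\leq M:=L(b+2)$ on $[0,b]$. Consider the entire function
\[
F(u):=\int_{[0,b]}e^{\ii um_1(s)-u^2s/2}G_1(ds)-\int_{[0,b]}e^{\ii um_2(s)-u^2s/2}G_2(ds).
\]
On the real line, $|F'|\leq2(M+\sqrt b)$ and $|F(u)|\leq|\Phi_{\theta_1}(u)-\Phi_{\theta_2}(u)|+2e^{-bu^2/2}$. Averaging over $[u,u+\eps^{2/3}]$ and using the Cauchy-Schwarz inequality, we get
\begin{equation}\label{real}
|F(\pm u)|\leq C(1+u)\bigl(\eps^{2/3}+e^{-bu^2/2}\bigr),\qquad u\geq0 .
\end{equation}

For $z$ in the closed first quadrant, let $u=\sqrt{2z}$ be the principal root and put
\[
F_\pm(z):=\frac{F(\pm u)\,e^{\ii Mu}}{1+u},\qquad\Psi(z):=\frac{bz}{1-\ii bz/\lambda}.
\]
In the quadrant $|F_\pm|\leq2$, the function $\Psi$ is bounded, and
\[
\Re\Psi(z)=\frac{b\Re z}{|1-\ii bz/\lambda|^2}.
\]
This real part vanishes on the imaginary axis and is at most $\min\{bz,\lambda/2\}$ on the real axis. By (\ref{real}), $|F_\pm e^\Psi|\leq C$ on both axes. The Phragm\'en-Lindel\"of principle extends the bound to the quadrant.

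Fix $b'\in(\max J,b)$. If $c_0$ is small, then $\Re\Psi(z)\geq b'\Re z$ for $|z|\leq c_0\lambda$. Using $F(-\bar u)=\overline{F(u)}$ for the fourth quadrant, we obtain
\begin{equation}\label{cont}
|F(\pm u)|\leq C(1+|u|)\,e^{M|u|-b'\Re z},\qquad\Re z\geq0,\quad|z|\leq c_0\lambda .
\end{equation}

The functions $e^{\eta\sigma}f'(\sigma)$ and $e^{\eta\sigma}g(\sigma)$ have exponential type at most one and $L^1(\R)$ norm at most $CA$. By the Paley-Wiener theorem they equal $\int_{-1}^1\tilde f(\omega)e^{-\ii\omega\sigma}d\omega$ and $\int_{-1}^1\tilde g(\omega)e^{-\ii\omega\sigma}d\omega$, with $|\tilde f|,|\tilde g|\leq CA$. Put $z=(\eta+\ii\omega)/\tau$, $u=\sqrt{2z}$ and $x_0=m_1(s_0)$. Since $f(+\infty)=0$, summing (\ref{H}) under the integral sign gives
\begin{multline*}
H\Bigl(\frac{x-x_0}{\sqrt\tau},\frac{s-s_0}\tau\Bigr)\\
=\int_{-1}^1\Bigl(-\tilde f(\omega)\frac{\cos(u(x-x_0))}{\tau z}+\tilde g(\omega)\frac{\sin(u(x-x_0))}{\sqrt\tau\,u}\Bigr)e^{-z(s-s_0)}\,d\omega .
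\end{multline*}
Here $\Re z=\tau^{-2/3}$, $\eta\leq|\tau z|\leq2$ and $|u|\leq2\tau^{-1/2}$. With $C_0=2/c_0$ the bound (\ref{cont}) applies and yields
\[
|\Lambda_1-\Lambda_2|\leq CA\,\tau^{-1}\exp\bigl(4M\tau^{-1/2}-(b'-s_0)\tau^{-2/3}\bigr)\leq CA\exp(-c\tau^{-2/3}).
\]
This is the assertion. \qed

\subsection{Proof of Proposition~\ref{prop:bend}}

We have $|\sin\zeta/\zeta|\leq e^{|\Im\zeta|}\min\{1,1/|\zeta|\}$, and at least $c|\zeta|^{4/5}-1$ indices $j$ satisfy $\delta_j|\zeta|\geq e$. Therefore
\[
|K(\zeta)|\leq C\exp\bigl(|\Im\zeta|-c|\zeta|^{4/5}\bigr).
\]
By Cauchy's estimate, each function $\sigma^kW^{(l)}(\sigma)$ has a norm $\|\cdot\|_\tau$ that is bounded uniformly in $\tau$.

Cauchy's estimate on the circle of radius $k$ also shows that every $h$ satisfies
\[
|h^{(k)}(\sigma)|\leq e^{3k}\,\|h\|_\tau\exp\bigl(-\eta\sigma-|\sigma|^{3/4}\bigr),\qquad\sigma\in\R.
\]
So the kernel of an admissible pair of size $A$ obeys
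\begin{equation}\label{Hder}
|\partial_y^jH(y,\sigma)|\leq C_jA\exp\bigl(7|y|-\eta\sigma-|\sigma|^{3/4}\bigr),\qquad j\geq1 .
\end{equation}

Let $H_N=f+gy+f'y^2+\cdots$ be the series (\ref{H}) truncated after $y^{2N}$. Then
\[
(H_N,\partial_yH_N)\bigl(\sqrt\tau P(\sigma),\sigma\bigr)=(f,g)+\sqrt\tau\,\mathcal S(f,g),
\]
where $\mathcal S$ is a linear differential operator that involves only $f'$, $g$ and their derivatives. Its coefficients are polynomials in $\sigma$, with degrees and coefficients bounded uniformly in $\tau\leq1$. Choose
\[
(f,g):=\sum_{j=0}^{2N-1}(-\sqrt\tau\,\mathcal S)^j(f_0,g_0).
\]
The functions $f_0'$ and $g_0$, and the components of $\mathcal S^j(f_0,g_0)$ for $1\leq j\leq2N$, are combinations with bounded coefficients of finitely many functions $\sigma^kW^{(l)}$. Thus $(f,g)$ is admissible, has size at most $C_N$, and
\[
(H_N,\partial_yH_N)\bigl(\sqrt\tau P(\sigma),\sigma\bigr)=(f_0,g_0)-\tau^N\mathcal S^{2N}(f_0,g_0).
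\]

In the stated range, $\eta|\sigma|\leq b^{1/3}|\sigma|^{2/3}$, and only values $|y|\leq N(1+|\sigma|^{1/2})$ occur. There the exponential in (\ref{Hder}), multiplied by any fixed polynomial in $\sigma$, is $O(e^{-|\sigma|^{3/4}/2})$. Taylor's formula and (\ref{Hder}) with $j=2N+1$ therefore give
\[
(H,\partial_yH)\bigl(\sqrt\tau P(\sigma),\sigma\bigr)=(f_0,g_0)+O\bigl(\tau^Ne^{-|\sigma|^{3/4}/2}\bigr).
\]
A second Taylor expansion, in $r$, with (\ref{Hder}) for $j=2$ proves (\ref{bend}). \qed

\subsection{Proof of Theorem~\ref{thm:stab}}

The three differences are bounded on $\Theta$, so it suffices to consider small $\eps$.

\emph{Step 1: the curves are close.}
We claim that $\|m_1-m_2\|_J\to0$ as $\eps\to0$, uniformly over $\Theta$. Otherwise there are sequences $\theta_j^k=(m_j^k,G_j^k)$ with $d(\theta_1^k,\theta_2^k)\to0$ and $\|m_1^k-m_2^k\|_J\geq c$. Along a subsequence, $m_j^k\to m_j^\infty$ locally uniformly by (\ref{global}), and $G_j^k\to G_j^\infty$ vaguely on $[0,\infty)$. The limit measures are finite, and their supports contain $I$.

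Let $h\in C_c^\infty(\R)$. The functions $s\mapsto\E\,h(m_j^k(s)+\sqrt sZ)$ converge locally uniformly and are $O(s^{-1/2})$ uniformly in $k$. Hence $\int h\,d\PP_{\theta_j^k}$ converges to the integral of $h$ against the limit mixture. By Parseval's identity the integrals for $j=1,2$ differ by at most $C_h\,d(\theta_1^k,\theta_2^k)$. So the two limit mixtures coincide. Their absolutely continuous parts are the mixtures over $s>0$, and Theorem~\ref{thm:unique} gives $m_1^\infty=m_2^\infty$ on $I$. This is a contradiction.

\emph{Step 2: a local identity.}
Fix $s_0\in J$ and $\alpha$ with $1/2<\alpha<\min\{\gamma,1\}$. We let the bandwidth depend on the distance between the curves:
\[
w:=|m_1(s_0)-m_2(s_0)|,\qquad\tau:=\max\{C_0/\lambda,\ w^{1/\alpha}\}.
\]
By Step 1, $\tau\to0$ uniformly as $\eps\to0$. Write $s=s_0+\tau\sigma$ and $\Sigma:=\{\sigma:s\in I\}$.

Let $T_j(\sigma)$ be the Taylor polynomial at $\sigma=0$, of degree $\lceil\gamma\rceil-1$, of $m_j(s)-m_1(s_0)$. Then $T_1=\tau P$, where $P$ has bounded coefficients and $|P(\sigma)|\leq C|\sigma|$ for $|\sigma|\leq b/\tau$. Write $T_2-T_1=qQ_*$, where $q\geq0$ and the largest coefficient of $Q_*$ has modulus one. The nonconstant coefficients of $T_j$ are $O(\tau)$, so
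\begin{equation}\label{q}
w\leq q\leq C\tau^\alpha .
\end{equation}

Put $r_j(\sigma):=\tau^{-1/2}\bigl(m_j(s)-m_1(s_0)-T_1(\sigma)\bigr)$. By (\ref{global}) and $w\leq\sqrt\tau$,
\[
\sqrt\tau|P(\sigma)|+|r_j(\sigma)|\leq C(1+|\sigma|^{1/2})\qquad\text{for }0\leq s\leq b.
\]
On $\Sigma$ we have the sharper expansions
\begin{equation}\label{rj}
\sqrt\tau\,r_1=O(\tau^\gamma|\sigma|^\gamma),\qquad\sqrt\tau\,r_2=qQ_*(\sigma)+O(\tau^\gamma|\sigma|^\gamma).
\end{equation}

Fix $N\geq2\gamma+\beta+1$ larger than the constants above. Insert the kernel of Proposition~\ref{prop:bend} into Proposition~\ref{prop:data}, and apply (\ref{bend}) with $r=r_j(\sigma)$. For $s<a$ we have $|\sigma|\geq c/\tau$, so $g_0r_j$ and the remainder in (\ref{bend}) are $O(\tau^N)$. On $I$ we have $G_j(ds)=\tau p_j(s)\,d\sigma$, and (\ref{rj}) controls the remainder. We obtain
\begin{equation}\label{key}
\int_{[0,b]}f_0(\sigma)\,(G_1-G_2)(ds)+\tau\int_\Sigma g_0\,(r_1p_1-r_2p_2)\,d\sigma=O(q^2+\tau^{2\gamma}),
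\end{equation}
uniformly in the polynomials $Q$ and $R$ allowed in Proposition~\ref{prop:bend}.

\emph{Step 3: the curve.}
Take $R=0$ and $Q=Q_*$. For small $\tau$ we have $\Sigma\supset[-1,1]$. Moreover $W\geq0$ on $\R$ and $W\geq c$ on $[-1,1]$. Equivalence of norms on polynomials of bounded degree gives $\int_\Sigma WQ_*^2p_2\,d\sigma\geq c$. By (\ref{rj}) and (\ref{key}),
\[
c\sqrt\tau\,q\leq C\bigl(\tau^{\gamma+1/2}+q^2+\tau^{2\gamma}\bigr).
\]
By (\ref{q}) and $\alpha>1/2$, the term $q^2$ can be absorbed on the left. Since $2\gamma>\gamma+1/2$, we get $w\leq q\leq C\tau^\gamma$. If $\tau=w^{1/\alpha}$, this says $\tau^\alpha\leq C\tau^\gamma$, which is false for small $\tau$. Hence $\tau=C_0/\lambda$, and the bound for $m_1-m_2$ follows.

\emph{Step 4: the mixing law.}
The function $\Delta(s):=G_1(s)-G_2(s)$ is bounded in $C^{\beta+1}(I)$. On $\Sigma$ we can therefore write
\[
\Delta(s_0+\tau\sigma)=q'R_*(\sigma)+O(\tau^{\beta+1}|\sigma|^{\beta+1}),
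\]
where $q'R_*$ is the Taylor polynomial of degree $\lceil\beta\rceil$, $q'\geq0$, and $R_*$ is normalized like $Q_*$. Take $R=R_*$ and $Q=0$. By Fubini's theorem, the left side of (\ref{key}) equals
\[
\int_{-s_0/\tau}^\infty W(\sigma)R_*(\sigma)\,\Delta\bigl(\min\{s_0+\tau\sigma,b\}\bigr)\,d\sigma=q'\int_\Sigma WR_*^2\,d\sigma+O(\tau^{\beta+1}).
\]
The right side of (\ref{key}) is $O(\tau^{2\gamma})$ by Step 3. So $|\Delta(s_0)|\leq q'\leq C\lambda^{-\rho}$.

Now use this bound on a compact interval $J'\subset(a,b)$ that contains $J$ in its interior, and put $h=\lambda^{-\rho/(\beta+1)}$. The Taylor polynomial of degree $\lceil\beta\rceil$ of $\sigma\mapsto\Delta(s_0+h\sigma)$ is $O(\lambda^{-\rho}+h^{\beta+1})=O(h^{\beta+1})$ on $[-1,1]$. The same then holds for its linear coefficient $h(p_1-p_2)(s_0)$. This is the bound for $p_1-p_2$.

\emph{Step 5: equal curves.}
If $m_1=m_2$, then $r_1=r_2$, and the remainder in (\ref{bend}) is integrated against $G_1-G_2$. The part of this integral outside $J'$ is $O(\tau^N)$. So the right side of (\ref{key}) improves to $O(\tau^N+\tau^{2\gamma}\|p_1-p_2\|_{J'})$, and Step 4 gives
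\begin{equation}\label{known}
q'\leq C\bigl(\tau^{\beta+1}+\tau^{2\gamma}\|p_1-p_2\|_{J'}\bigr).
\end{equation}
Since $\tau|p_1(s_0)-p_2(s_0)|\leq q'$, we have
\[
\|p_1-p_2\|_J\leq C\bigl(\lambda^{-\beta}+\lambda^{1-2\gamma}\|p_1-p_2\|_{J'}\bigr).
\]
As $2\gamma>1$, iteration over finitely many nested intervals gives $\|p_1-p_2\|_J\leq C\lambda^{-\beta}$. The same bound holds on $J'$, and (\ref{known}) then gives $\|\Delta\|_J\leq C\lambda^{-\beta-1}$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

As in \cite{BS}, we perturb at a high Mellin frequency. For (ii) this alone is not enough, because the law of $X$ depends nonlinearly on the curve and the perturbation feeds back into low frequencies. We cancel this feedback exactly.

\emph{Step 1: a criterion for closeness.}
Describe a pair $(m,G)$ by the density $h$ of $\ln(\xi/x)$ and by the function $y$ with $m(s)=\sqrt s\,y(\ln(s/x))$, $m(0)=0$. Let $Y:=\ln(X^2/x)$ and $\mathcal F[h](v):=\int e^{\ii vt}h(t)\,dt$. The classical expressions for the absolute and signed moments of $N(y,1)$ as Kummer series give
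\begin{align}
\E\,e^{\ii vY}&=\frac{2^{\ii v}\,\Gamma(\frac12+\ii v)}{\sqrt\pi}\sum_{k\geq0}A_k(v)\,\mathcal F[hy^{2k}](v),\label{even}\\
\E\operatorname{sgn}(X)e^{\ii vY}&=\frac{2^{1/2+\ii v}\,\Gamma(1+\ii v)}{\sqrt\pi}\sum_{k\geq0}B_k(v)\,\mathcal F[hy^{2k+1}](v).\label{odd}
\end{align}
Here, with $(\cdot)_k$ the rising factorial,
\[
A_k(v):=\frac{(-\ii v)_k}{(\frac12)_k\,k!}\Bigl(-\frac12\Bigr)^k,\qquad B_k(v):=\frac{(\frac12-\ii v)_k}{(\frac32)_k\,k!}\Bigl(-\frac12\Bigr)^k .
\]
Both polynomials are at most $(1+|v|)^k/k!$ in modulus for all complex $v$. Also $A_1(v)=\ii v$, and $A_k(0)=0$ for $k\geq1$.

The prefactors are $O((1+|v|)^{1/2}e^{-\pi|v|/2})$. If $|y|\leq1$, then (\ref{even}) and (\ref{odd}) are therefore at most $Ce^{-|v|/2}$ in modulus. If in addition $\int|t|h(t)\,dt\leq C$, then $\E|Y|\leq C$.

Suppose that two such pairs have the same values of (\ref{even}) and (\ref{odd}) for $|v|\leq\Omega$. By Fourier inversion, their subdensities of $Y$ on $\{X>0\}$ differ by at most $Ce^{-\Omega/2}$ everywhere, and likewise on $\{X<0\}$. Integrate over $|Y|\leq e^{\Omega/4}$ and use Markov's inequality on the complement. This shows that the two laws of $X$ have total variation distance at most $Ce^{-\Omega/4}$.

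\emph{Step 2: proof of (i).}
Let $h_0$ be the probability density proportional to the convolution of $K$ from (\ref{K}) with $(1+t^2)^{-2}$. Its Fourier transform is supported in $[-1,1]$, and
\[
h_0(t)\asymp(1+t^2)^{-2},\qquad|h_0^{(j)}|\leq C_jh_0 .
\]
Let $G_j$ correspond to $h_j$, so that $p_j(s)=h_j(\ln(s/x))/s$. Put
\[
h_3(t):=h_0(t)\bigl(1+\Omega^{-\beta}(\cos4\Omega t+\sin4\Omega t)\bigr).
\]
For large $\Omega$ this is a density with bounded H\"older norm of order $\beta$, and $\mathcal F[h_3]=\mathcal F[h_0]$ on $[-\Omega,\Omega]$. We have $(h_3-h_0)(0)=h_0(0)\Omega^{-\beta}$, and integration by parts gives $\int_{-\infty}^0(h_3-h_0)\sim-\frac14h_0(0)\Omega^{-\beta-1}$. Together with Step 1 this proves (i).

\emph{Step 3: cancelling the odd part.}
Fix a smooth even function $\chi$, supported in $(-2,2)$ and equal to one on $[-1,1]$. Let $\mathcal A_k$ and $\mathcal B_k$ be the Fourier multipliers with symbols $A_k(v)\chi(v/\Omega)$ and $B_k(v)\chi(v/\Omega)$. They preserve real functions.

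By Cauchy's estimate, the derivatives of any fixed order of $A_k(\Omega v)\chi(v)$ and $B_k(\Omega v)\chi(v)$ are $O((4\Omega)^k/k!)$, uniformly in $k$. The $j$th derivatives of the convolution kernels are thus at most $C_j\Omega^{j+1}(1+\Omega|t|)^{-6}(4\Omega)^k/k!$. Since $h_0(t-t')\leq Ch_0(t)(1+|t'|)^4$, every bounded function $\psi$ satisfies
\begin{equation}\label{mult}
\bigl|\partial_t^j\mathcal A_k(h_0\psi)\bigr|+\bigl|\partial_t^j\mathcal B_k(h_0\psi)\bigr|\leq C_j\,\Omega^j\,\frac{(4\Omega)^k}{k!}\,\|\psi\|_\infty\,h_0 .
\end{equation}

Put $w:=\Omega^{-\gamma}$ and $\vartheta:=\Omega w^2$. Because $\gamma>1/2$, we can fix $N\geq1$ with $\vartheta^{N+1}\leq\Omega^{-2\gamma-\beta-2}$. Let $\nu:=\Omega^{2\gamma/(\beta+1)}$ if $2\gamma<\beta+1$, and $\nu:=\Omega^{1/2}$ otherwise. In both cases
\begin{equation}\label{nu}
\nu\to\infty,\qquad\nu=o(\Omega),\qquad w^2\nu^{\beta+1}\leq1 .
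\end{equation}
We start from the beating oscillation
\[
y_0(t):=w\bigl(\cos4\Omega t+\sin(4\Omega+\nu)t\bigr).
\]
The frequencies of $y_0^j$ have the form $4\Omega l+\nu l'$, with $l\equiv j\pmod 2$ and $|l'|\leq j$. Let $j\leq2N+1$ and let $\Omega$ be large. Then the terms of $h_0y_0^j$ with $l=0$ have spectrum in $[-\Omega,\Omega]$, and all others have spectrum outside $(-3\Omega,3\Omega)$. Hence, for $k\leq N$,
\begin{equation}\label{lowfreq}
\mathcal B_k(h_0y_0^{2k+1})=0,\qquad\mathcal A_k(h_0y_0^{2k})=A_k(\ii\partial_t)(h_0\ell_k),
\end{equation}
where $\ell_k$ is $w^{2k}$ times a fixed trigonometric polynomial in $\nu t$. In particular $\ell_1=w^2(1+\sin\nu t)$.

On the set of real continuous functions $r$ with $\|r\|_\infty\leq w$, consider the map
\[
r\longmapsto-\frac1{h_0}\sum_{k\geq1}\mathcal B_k\bigl(h_0(y_0+r)^{2k+1}\bigr).
\]
By (\ref{mult}) its Lipschitz constant is $O(\vartheta)$. By (\ref{mult}) and (\ref{lowfreq}) its value at $0$ has norm $O(w\vartheta^{N+1})$. For large $\Omega$ it is thus a contraction of this set into itself, and its fixed point satisfies $\|r\|_\infty\leq Cw\vartheta^{N+1}$.

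Let $y:=y_0+r$, and let $\theta_2$ be the pair described by $(h_0,y)$. We have $\mathcal F[h_0y_0]=0$ on $[-\Omega,\Omega]$. So the fixed point equation implies that (\ref{odd}) vanishes for $\theta_2$ when $|v|\leq\Omega$.

Applying (\ref{mult}) to the fixed point equation gives $\|y^{(j)}\|_\infty\leq C_jw\Omega^j$. By interpolation, $y$ has bounded H\"older norms of orders $\gamma$ and $1/2$ on $\R$. So $m_2$ is bounded in $C^\gamma(I)$. For $0<t<s$,
\[
|m_2(s)-m_2(t)|\leq C(\sqrt s-\sqrt t)+C\sqrt{t\ln(s/t)}\leq C\sqrt{s-t},
\]
which gives (\ref{global}). Finally, $m_2(x)=\sqrt x\,y(0)\sim\sqrt x\,\Omega^{-\gamma}$.

\emph{Step 4: matching the even part.}
Define
\[
h_1:=h_0+\sum_{k\geq1}\mathcal A_k(h_0y^{2k}).
\]
By (\ref{mult}), $h_1=(1+O(\vartheta))h_0$. Since $A_k(0)=0$, it is a probability density. For the pair $\theta_1=(0,G_1)$ the expression (\ref{odd}) vanishes, and (\ref{even}) agrees with that of $\theta_2$ on $[-\Omega,\Omega]$. Step 1 gives the total variation bound in (ii).

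By (\ref{mult}), (\ref{lowfreq}) and the bound on $r$,
\begin{equation}\label{h1}
h_1-h_0=-(h_0\ell_1)'+\sum_{k=2}^NA_k(\ii\partial_t)(h_0\ell_k)+\mathcal R,
\end{equation}
where $|\mathcal R^{(j)}|\leq C\Omega^j\vartheta^{N+1}h_0\leq Cw^2\Omega^{-1}h_0$ for $j\leq\lceil\beta\rceil$. The $j$th derivative of the $k$th term in (\ref{h1}) is $O((w^2\nu)^k\nu^j)$, and $w^2\nu\to0$. By interpolation and (\ref{nu}), $h_1$ has bounded H\"older norm of order $\beta$. Hence all four pairs belong to $\Theta(\beta,\gamma,L_0)$ for a fixed $L_0$.

As $A_k(0)=0$, the $k$th term in (\ref{h1}) is the derivative of a function bounded by $Cw^{2k}\nu^{k-1}h_0$. The first term therefore dominates both the integral and the value at zero:
\[
\int_{-\infty}^0(h_1-h_0)\sim-h_0(0)\,w^2,\qquad(h_1-h_0)(0)\sim-h_0(0)\,w^2\nu .
\]
If $2\gamma<\beta+1$, then $w^2\nu=\Omega^{-2\gamma\beta/(\beta+1)}$. This proves (ii). \qed

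\section{Proof of Theorem~\ref{thm:rates}}

(i): We have $\E_\theta\|\Phi_n-\Phi_\theta\|^2\leq1/n$. So the event
\[
\mathcal E_n:=\{\|\Phi_n-\Phi_\theta\|\leq n^{-1/4}\}
\]
has probability at least $1-n^{-1/2}$. On $\mathcal E_n$, (\ref{est}) gives $\|\Phi_{\hat\theta}-\Phi_n\|\leq2n^{-1/4}$ and $d(\hat\theta,\theta)\leq3n^{-1/4}$. For large $n$, Theorem~\ref{thm:stab} then applies with $\lambda\asymp\ln n$. The losses are bounded, so the complement of $\mathcal E_n$ adds $O(n^{-1/2})$ to the mean square errors. For known $m$ we use the last assertion of Theorem~\ref{thm:stab}.

(ii): For any real functional $t$ and any two parameters, Le Cam's two-point inequality gives
\[
\E_\theta|T_n-t(\theta)|+\E_{\theta'}|T_n-t(\theta')|\geq|t(\theta)-t(\theta')|\,\bigl(1-n\TV(\PP_\theta,\PP_{\theta'})\bigr).
\]
Apply it to the pairs of Proposition~\ref{prop:lower} with $\Omega=8\ln n$, so that $n\TV=O(1/n)$. For $m(x)$ use $(\theta_1,\theta_2)$. For $G(x)$ and $p(x)$ use $(\theta_1,\theta_2)$ if $2\gamma<\beta+1$, and $(\theta_0,\theta_3)$ otherwise. \qed

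\section{Proof of Theorem~\ref{thm:adapt}}\label{sec:adapt}

(i): Compute the estimator (\ref{est}) for each class. Call a class accepted if its estimator satisfies $\|\Phi_{\hat\theta}-\Phi_n\|\leq2n^{-1/4}$. Estimate $m$ from an accepted class with the largest $\gamma_i$. Estimate $G$ from an accepted class with the largest $\rho_i=\min\{\beta_i+1,2\gamma_i\}$. If no class is accepted, use the first one.

Suppose that $\theta$ belongs to class $i$. On $\mathcal E_n$ this class is accepted, and the estimator from the selected class $k$ is within $3n^{-1/4}$ of $\theta$. Both pairs lie in $\Theta(\min\{\beta_i,\beta_k\},\min\{\gamma_i,\gamma_k\},CL)$. The exponents of Theorem~\ref{thm:stab} for this class are $\min\{\gamma_i,\gamma_k\}$ for the curve and $\min\{\rho_i,\rho_k\}$ for the mixing law. Under the respective selection rules they equal $\gamma_i$ and $\rho_i$. The complement of $\mathcal E_n$ is negligible as before.

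(ii): Apply Proposition~\ref{prop:lower}(ii) with the indices $(\beta',\gamma)$ and $\Omega=8\ln n$. The curve of $\theta_1$ is zero, so $\theta_1\in\Theta(\beta',\gamma',L)$. The density of $\theta_2$ is the fixed smooth function $p_0$, so $\theta_2\in\Theta(\beta,\gamma,L)$ for large $L$. The two-point inequality gives the stated bound. Its exponent $2\gamma\beta'/(\beta'+1)$ is smaller than both minimax exponents, which are $2\gamma\beta/(\beta+1)$ and $\beta'$. \qed

\end{document}
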